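# Minimax Hybrid Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $D$ random features can estimate the softmax kernel, in worst-case relative error, on a sphere of radius $r$ in arbitrary dimension. The angular hybrid estimator of Choromanski et al. (2022) has max-relative-error of order $e^{2r^2}/(r\sqrt m)$ with $\Theta(mn)$ features. We construct real, unbiased features with max-relative-error at most $(1+o(1))(e^{r^2}-1)/\sqrt D$ whenever $D\gg r^2e^{2r^2}$. No estimator, biased or not, has a better dimension-free constant. The new estimator is exact on parallel and antipodal inputs. A symmetrized version approaches both cases quadratically in the angle, which is the best possible order for unbiased estimators. Finally, we show that unbiased *nonnegative* features attain the optimal max-relative-error up to an absolute factor.

## 1 Introduction & Related Work

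The softmax and Gaussian kernels on $\mathbb R^d$ are
$$K(x,y)=\exp(x^\top y),\qquad K_{\rm gauss}(x,y)=\exp(-\|x-y\|^2/2).$$
They differ by factors that each depend on one input. Relative error bounds therefore pass from one to the other, and we treat only $K$. Random features (RFs) replace $K$ by an inner product of random vectors. This makes kernel methods and attention scale linearly with the number of inputs. Attention divides by sums of kernel values, so small values must be estimated well too, and relative error is the natural criterion.

Let the inputs have length $r$ and angle $\theta$. Trigonometric RFs (Rahimi & Recht, 2007) are exact at $\theta=0$. The positive RFs of FAVOR+ (Choromanski et al., 2021) are exact at $\theta=\pi$. We call these two angles the *poles*. With $m$ projections, each method has relative error $W(r)/\sqrt{2m}$ at its other pole, where $W(r)=e^{2r^2}(1-e^{-4r^2})$.

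Choromanski et al. (2022) mix the two estimators, using $n$ sign features to estimate the mixing weight. Their *angular hybrid* has $\Theta(mn)$ features. Their main result, Theorem 3.5, bounds its max-relative-error for $r\ge1$ by
$$\frac{W(r)}{r\sqrt{2m}}\sqrt{\frac1\pi-\frac1{n\pi}+\frac1{n\sqrt\pi}}. \tag{1}$$
It also shows that the error vanishes like $\sqrt{\theta_*}$, where $\theta_*=\min(\theta,\pi-\theta)$. Their variance formula at $\theta=1/r$ shows that (1) is the true order for this estimator. Mixing thus gains a factor $r$ and leaves the exponent unchanged. This raises three questions.

*What is the smallest max-relative-error that $D$ features can achieve? Is it compatible with exactness at both poles? Does it require features of both signs?*

We answer them with *minimax hybrid random features* (MHRFs), a matching lower bound, and a nonnegative construction. In the table, $o(1)$ refers to $D/(r^2e^{2r^2})\to\infty$.

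| Estimator | Features | Max-relative-error | Order at the poles |
|---|---|---|---|
| Trigonometric, FAVOR+ | $2m$ | $\asymp e^{2r^2}/\sqrt m$ | exact at one pole |
| Angular hybrid | $\Theta(mn)$ | $\asymp e^{2r^2}/(r\sqrt m)$ | $\sqrt{\theta_*}$ |
| **MHRF** | $D$ | $\le(1+o(1))(e^{r^2}-1)/\sqrt D$ | $O(\theta_*)$ |
| **Symmetrized MHRF** | $4D$ | same bound | $O(\theta_*^2)$ |
| **Nonnegative RFs** | $D$ | $O(e^{r^2}/\sqrt D)$ | no claim |
| **Any estimator, $d\to\infty$** | $D$ | $\ge (e^{r^2}-1)/(\sqrt D+2e^{r^2})$ | |

**Related Work:** Later RF mechanisms reduce variance by tuning parameters to the data (Likhosherstov et al., 2022; 2023) or by coupling the projections (Reid et al., 2023). Tuning helps greatly when $d$ is small compared with $r^2$, and it can then beat our dimension-free bounds. For fixed $r$ and $d\to\infty$, however, the optimal positive RFs of Likhosherstov et al. (2022) reduce to FAVOR+. We know of no earlier dimension-free bound that lowers the exponent in (1).

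The closest lower bound is due to Otsuka et al. (2026). They show that the minimax *absolute* mean squared error of unbiased RFs on a ball has order $e^{2r^2}/D$, which trigonometric RFs attain. That result does not determine the relative error, since kernel values can be as small as $e^{-r^2}$. Like theirs, our lower bound rests on the classical comparison of rank, trace and Frobenius norm (see Alon, 2009). We center the kernel matrix to obtain the exact constant, and we allow bias.

Several ingredients of our constructions are known.

- The base estimator is a Monte Carlo form of the reproducing formula of Bargmann (1961). At a single pair on the sphere, it has the law of the real part of the complex exponential estimator of Choromanski et al. (2022) with matrix $e^{i\pi/4}I$. They do not analyze that choice. Wacker et al. (2022) study other complex projections for dot-product kernels.
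- Li et al. (2006) and Kang & Hooker (2017) use known norms to improve random projections. Zheng et al. (2023) use control variates for attention. Here the control variates must themselves be linearized, with a negligible number of features.
- The nonnegative construction splits the kernel by angular scale, as in the hashing method of Charikar & Siminelakis (2019). That method builds on the spherical cap filters of Aumüller et al. (2018).

## 2 Minimax Hybrid Random Features

### 2.1 Preliminaries

Throughout, $d\ge2$, $r\ge1$, and $S(r)\subset\mathbb R^d$ is the sphere of radius $r$ about the origin. We write
$$a=r^2,\qquad A=e^{r^2},\qquad t=\cos\theta,$$
so that $K=e^{at}$ on the sphere. The letter $C$ denotes absolute constants that may change between occurrences. All proofs are in the Appendix.

**Definition 2.1.** An *estimator of dimension $D$* is a random function $\widehat K(x,y)=\Psi_1(x)^\top\Psi_2(y)$, where $\Psi_1,\Psi_2:S(r)\to\mathbb C^D$ have an arbitrary joint law. Its relative error is
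$$\epsilon_{x,y}(\widehat K)=\frac{\big(\mathbb E|\widehat K(x,y)-K(x,y)|^2\big)^{1/2}}{K(x,y)}.$$
The supremum over pairs in $S(r)$ at angle $\theta$ is $\epsilon_\theta(\widehat K)$. The supremum over all pairs is the *max-relative-error* $\epsilon_{S(r)}(\widehat K)$.

This is the error measure of Choromanski et al. (2022), whose framework also allows $\Psi_1\ne\Psi_2$. All the features we construct are real.

### 2.2 Base estimators: products of positive and trigonometric features

For independent $\omega_j,\omega_j'\sim\mathcal N(0,I_d)$, define
$$S_m(x,y)=\frac1m\sum_{j=1}^m e^{\omega_j^\top(x+y)/\sqrt2}\cos\!\big(\omega_j'^\top(x-y)/\sqrt2\big),$$
$$U_n(x,y)=\frac An\sum_{j=1}^n e^{\omega_j^\top(x+y)/\sqrt2}\cos\!\big(\sqrt{3/2}\;\omega_j'^\top(x-y)\big).$$
Expanding the cosines shows that these have dimensions $2m$ and $2n$. We split the relative error of $S_m$ into terms depending on one input and a remainder:
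$$h(x)=S_m(x,0)-1,\qquad R(x,y)=\frac{S_m(x,y)}{K(x,y)}-1-h(x)-h(y).$$

**Lemma 2.2 (product estimators).** On $S(r)$ we have $\mathbb ES_m=K$, $\mathbb EU_n=K^2$, $\mathbb ER=0$ and
$$\epsilon_{x,y}(S_m)^2=\frac{A^2+K(x,y)^2-2}{2m}.$$
Moreover, with $k=K-1$,
$$2m\,\mathbb E[R(x,y)R(x',y')]=k(x,x')k(y,y')+k(x,y')k(y,x'). \tag{2}$$

Thus $S_m$ already has the right exponent. Its constant is not optimal, and it is exact at neither pole.

The values $R(x,x)$ and $R(x,-x)$ can be computed from $x$ alone, so we interpolate between them. Put $\Gamma=(A-1)(1-A^{-2})$ and
$$\ell_+=\frac{K-(1+A^{-1})+(AK)^{-1}}{\Gamma},\qquad \ell_-=\frac{K/A-(1+A^{-1})+K^{-1}}{\Gamma}.$$

**Lemma 2.3 (interpolation).** The function
$$R_0(x,y)=R(x,y)-\sum_\pm\ell_\pm(x,y)R(x,\pm x)$$
vanishes at $y=\pm x$ and satisfies $\mathbb ER_0^2\le(A-1)^2/(2m)$ on $S(r)$.

### 2.3 The Algorithm

The ideal estimator $K(1+R_0)$ is not an inner product of short vectors, because its correction terms involve $K$ and $K^2$. These terms multiply errors that are already small, so rough estimates of $K$ and $K^2$ suffice. All the random blocks introduced below are mutually independent.

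**Step 1: linearize the correction.** Draw $S=S_m$, which defines $h$ and $R$. Draw a copy $S'$ of $S_n$ and a copy $U$ of $U_n$. Then
$$\Lambda_+=\frac{U-(1+A^{-1})S'+A^{-1}}\Gamma,\qquad \Lambda_-=\frac{U/A-(1+A^{-1})S'+1}\Gamma$$
are unbiased for $K\ell_\pm$. Set
$$\widetilde K(x,y)=S(x,y)-\big(h(x)+h(y)\big)S'(x,y)-\sum_\pm R(x,\pm x)\Lambda_\pm(x,y).$$

**Step 2: build a selector for each pole.** Let $J=\lceil3a\rceil$ and $n_0=\lceil C_0A^2\rceil$, where the absolute constant $C_0$ is fixed in Appendix D. Draw copies $S^{(1)},\dots,S^{(J)}$ of $S_{n_0}$ and define
$$\psi_0=1,\qquad \psi_j(x,y)=\frac{S^{(j)}(x,y)}A+\Big(1-\frac{S^{(j)}(x,x)}A\Big)\psi_{j-1}(x,y).$$
Draw a $7\times d$ standard Gaussian matrix $G$. Let $\chi(x,y)=\langle Gx,Gy\rangle/\|Gx\|^2$, with $\chi=0$ if $Gx=0$. Put
$$\lambda_+=\tfrac12(1+\chi)\psi_J,\qquad\lambda_-=\tfrac12(1-\chi).$$
The factor $\psi_J$ prevents a correction made at the largest kernel value from overwhelming the small values.

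**Step 3: remove the remaining error at the poles.** The MHRF estimator is
$$H(x,y)=\widetilde K(x,y)-\sum_\pm\big(\widetilde K(x,\pm x)-A^{\pm1}\big)\lambda_\pm(x,y).$$
Its symmetrization is
$$H^{\rm sym}(x,y)=\tfrac14\big[H(x,y)+H(y,x)+H(-x,-y)+H(-y,-x)\big].$$

**Lemma 2.4 (linearization).** The estimator $H$ has dimension at most $2m+6n+Cr^2A^2$. Its feature vectors can be computed with $O(d(m+n+r^2A^2))$ operations per input. For every $x\in S(r)$, almost surely $H(x,\pm x)=K(x,\pm x)$.

## 3 Theoretical guarantees

We first bound the error in terms of $m$ and $n$.

**Theorem 3.1 (error of MHRFs).** For $m\ge1$ and $n\ge A^2$, the estimators $H$ and $H^{\rm sym}$ are unbiased on $S(r)$, and
$$\epsilon_{S(r)}(H^{\rm sym})\le\epsilon_{S(r)}(H)\le\frac{A-1}{\sqrt{2m}}\sqrt{1+\frac{CA^2}n}.$$
Furthermore,
$$\epsilon_\theta(H)\le \frac{CA}{\sqrt m}\,r\theta_*,\qquad \epsilon_\theta(H^{\rm sym})\le\frac{CA}{\sqrt m}\,(r\theta_*)^2.$$

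The lower bound assumes nothing about independence or the form of the features.

**Theorem 3.2 (lower bounds).** Let $\widehat K$ be any estimator of dimension $D$ with $\epsilon=\epsilon_{S(r)}(\widehat K)<\infty$, and let $\eta=2r^4/d$. Then
$$A(1-2\epsilon)-e^{\eta/4}\le\sqrt D\,\Big(\epsilon\,e^{\eta/2}+\sqrt{e^\eta-1}\Big). \tag{3}$$
If $\widehat K$ is unbiased, then also
$$\epsilon_\theta(\widehat K)\ge\frac{e^{r^2(1-|\cos\theta|)}-1}{\sqrt D}-\frac{A(2+\epsilon)}{\sqrt{d-1}}. \tag{4}$$

Define the best dimension-free guarantee by
$$\epsilon^*(r,D)=\sup_d\ \inf_{\widehat K}\ \epsilon_{S(r)}(\widehat K),$$
where the infimum is over all estimators of dimension $D$. Our main theorem identifies it.

**Theorem 3.3 (minimax max-relative-error).** There is an absolute constant $C$ such that, for all $r\ge1$ and $D\ge Cr^2e^{2r^2}$,
$$\frac{e^{r^2}-1}{\sqrt D+2e^{r^2}}\ \le\ \epsilon^*(r,D)\ \le\ \frac{e^{r^2}-1}{\sqrt D}\Big(1+\frac{Cr\,e^{r^2}}{\sqrt D}\Big).$$
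In particular, $\lim_{D\to\infty}\sqrt D\,\epsilon^*(r,D)=e^{r^2}-1$. For every $d$, the upper bound is achieved by an unbiased MHRF estimator $H$ of dimension at most $D$ that is exact at both poles. It satisfies
$$\epsilon_\theta(H)\le\frac{Ce^{r^2}}{\sqrt D}\,r\theta_*,\qquad \epsilon_\theta(H^{\rm sym})\le\frac{Ce^{r^2}}{\sqrt D}\,(r\theta_*)^2,$$
where $H^{\rm sym}$ has dimension at most $4D$.

The lower bound holds for every $D$. It shows that even error $1/4$ requires $D\gtrsim e^{2r^2}$, so the hypothesis on $D$ is within a factor $O(r^2)$ of this threshold. The exponent is also optimal in moderate dimension. By (3), error $1/4$ requires $D\ge e^{(2-o(1))r^2}$ as $r\to\infty$ and $d/r^2\to\infty$.

Next consider any unbiased family whose max-relative-error is bounded in $d$. By (4), its error at angle $\theta$ is at least of order $(r\theta_*)^2/\sqrt D$ as $d\to\infty$. The power $\theta_*^2$ therefore cannot be improved.

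Attention layers benefit from nonnegative features, since these keep the normalizing sums nonnegative. Our last result shows that this restriction costs only a constant factor.

**Theorem 3.4 (nonnegative features).** For all $d\ge2$, $r\ge1$ and $D\ge1$, there is an unbiased estimator with $\Psi_1,\Psi_2:S(r)\to[0,\infty)^D$ and
$$\epsilon_{S(r)}\le \frac{Ce^{r^2}}{\sqrt D}.$$

The construction writes $K$ as a mixture indexed by the size of a Gaussian projection. Large projections are rare and cause most of the variance, so we pool many projections into one feature. Pooling creates a bias. We arrange for this bias to be a multiple of other components of the same mixture, and cancel it exactly by lowering their weights.

Theorem 3.4 concerns the number of features only. One feature may use a number of projections exponential in $r^2$, and we make no claim about its running time.

## 4 Conclusion

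The optimal dimension-free max-relative-error for the softmax kernel is asymptotically $(e^{r^2}-1)/\sqrt D$. Unbiasedness and exactness at both poles cost nothing in the leading constant, and nonnegativity costs at most an absolute factor. Our results are theoretical, and the constants $C$ have not been optimized. We leave open the sharp constant for nonnegative features and the best dependence on $r$ of the coefficient of $\theta_*^2$.

# APPENDIX: Minimax Hybrid Random Features

## A Proof of Lemma 2.2

Let $w=(\omega+i\omega')/\sqrt2$. For real vectors $p,q$,
$$\mathbb Ee^{w^\top p+\bar w^\top q}=e^{\|p+q\|^2/4-\|p-q\|^2/4}=e^{p^\top q}.$$
Put $Z(x,y)=\exp(w^\top x+\bar w^\top y-x^\top y)$. Then $\mathbb EZ=1$, $\overline{Z(x,y)}=Z(y,x)$, and
$$\mathbb E\big[Z(x,y)\overline{Z(x',y')}\big]=e^{(x+y')^\top(y+x')-x^\top y-x'^\top y'}=K(x,x')K(y,y'). \tag{5}$$
The ratio $S_m/K$ is an average of $m$ independent copies of $\operatorname{Re}Z$. By (5), $\mathbb E(\operatorname{Re}Z)^2=(A^2+K^2)/2$ on the sphere. This proves the claims about $S_m$.

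Similarly, $R$ is an average of $m$ independent copies of $\operatorname{Re}X$, where
$$X(x,y)=Z(x,y)-Z(x,0)-Z(0,y)+Z(0,0).$$
This variable has mean zero. The product form of (5) gives
$$\mathbb E\big[X(x,y)\overline{X(x',y')}\big]=k(x,x')k(y,y').$$
Equation (2) follows from $\operatorname{Re}X\operatorname{Re}X'=\frac12\operatorname{Re}(X\overline{X'}+XX')$ and $X(x',y')=\overline{X(y',x')}$.

Finally, on the sphere,
$$\mathbb EU_n=A\exp\big(\tfrac14\|x+y\|^2-\tfrac34\|x-y\|^2\big)=Ae^{-a+2at}=K^2.\qquad\square$$

## B Proof of Lemma 2.3

Substituting $K=A^{\pm1}$ gives $\ell_\pm(x,\pm x)=1$ and $\ell_\pm(x,\mp x)=0$. Hence $R_0(x,\pm x)=0$.

The kernel $k=\sum_{j\ge1}(x^\top y)^j/j!$ is positive semidefinite. Write $k(x,y)=\langle e_x,e_y\rangle$ in a real Hilbert space. On the sphere, $\|e_x\|^2=A-1$ and $\langle e_x,e_{-x}\rangle=-(A-1)/A$. The definitions of $\ell_\pm$ give
$$(A-1)(\ell_+-\ell_-/A)=K-1,\qquad (A-1)(\ell_--\ell_+/A)=K^{-1}-1.$$
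These identities say that $z=e_y-\ell_+e_x-\ell_-e_{-x}$ is orthogonal to $e_x$ and $e_{-x}$. In particular, $\|z\|^2\le\|e_y\|^2=A-1$. By (2) and bilinearity,
$$2m\,\mathbb ER_0^2=\|e_x\|^2\|z\|^2+\langle e_x,z\rangle^2\le(A-1)^2.\qquad\square$$

## C Proof of Lemma 2.4

Dimensions add under sums and multiply under products. Multiplication by a function of $x$ alone, or of $y$ alone, does not increase the dimension.

For suitable random functions $c_1,c_2,c_3$,
$$\widetilde K=S-h(y)S'+c_1(x)S'+c_2(x)U+c_3(x).$$
So $\widetilde K$ has dimension at most $2m+6n+1$. The dimensions of $\psi_J$ and $1\pm\chi$ are at most $2n_0J+1$ and $8$. Step 3 therefore adds at most $8(2n_0J+2)\le Cr^2A^2$ features.

All the scalar coefficients are obtained from sums and inner products of block features at the input and its negative. The recursion for $\psi_J$ also needs $J$ running products. This gives the stated running time.

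By induction, $\psi_j(x,x)=1$. Almost surely, $\chi(x,\pm x)=\pm1$. Hence $\lambda_\pm(x,\pm x)=1$ and $\lambda_\pm(x,\mp x)=0$, which gives $H(x,\pm x)=A^{\pm1}$. $\square$

## D Proof of Theorem 3.1

### D.1 A norm that controls two derivatives

Fix a great circle $\gamma(\alpha)=r(b_1\cos\alpha+b_2\sin\alpha)$, with $b_1,b_2$ orthonormal. Every pair in $S(r)$ lies on such a circle, and no constant below depends on the circle. For a random function $F$ that is almost surely $C^2$ on pairs of points of the circle, define
$$[F]=\sum_{i+j\le2}\frac{1}{i!\,j!\,r^{i+j}}\ \sup_{\alpha,\beta}\big\|\partial_\alpha^i\partial_\beta^jF(\gamma(\alpha),\gamma(\beta))\big\|_{L^2}.$$
Besides the triangle inequality, we use three properties.

- **(N1)** If $F$ and $F'$ are independent, then $[FF']\le[F][F']$. This follows from the Leibniz rule.
- **(N2)** The functions $(x,y)\mapsto F(x,\pm x)$ have norm at most $[F]$. This follows from the chain rule and $-\gamma(\alpha)=\gamma(\alpha+\pi)$.
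- **(N3)** If $\bar F$ is an average of $n$ independent copies of $F$, then $[\bar F-\mathbb EF]\le[F]/\sqrt n$. We apply this only to Gaussian exponentials, for which differentiation commutes with expectation by dominated convergence.

### D.2 Bounds for the building blocks

**Exponentials.** For $c\in\{1/\sqrt2,\sqrt{3/2}\}$, let $Z=e^\xi$ with
$$\xi=\omega^\top(x+y)/\sqrt2+ic\,\omega'^\top(x-y)-x^\top y.$$
Fix $x=\gamma(\alpha)$ and $y=\gamma(\beta)$. Then $\mathbb E|Z|^2=A^2$. Under the probability measure with density $|Z|^2/A^2$, the vectors $\tilde\omega=\omega-\sqrt2(x+y)$ and $\omega'$ are independent standard Gaussians.

Put $\zeta=\tilde\omega/\sqrt2+ic\,\omega'$, and let dots denote derivatives along the circle. Using $x^\top\dot x=0$ and $\ddot x=-x$, and likewise for $y$, we get
$$\partial_\alpha\xi=\zeta^\top\dot x,\qquad\partial_\beta\xi=\bar\zeta^\top\dot y,$$
$$\partial_\alpha^2\xi=-a-\zeta^\top x,\qquad\partial_\beta^2\xi=-a-\bar\zeta^\top y,\qquad\partial_\alpha\partial_\beta\xi=-\dot x^\top\dot y.$$
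Under the new measure, the first derivatives have $L^4$ norm at most $Cr$. The second derivatives have $L^2$ norm at most $Cr^2$. Since $\partial Z=Z\,\partial\xi$ and $\partial\partial'Z=Z(\partial\xi\,\partial'\xi+\partial\partial'\xi)$, we obtain $[Z]\le CA$. The same computation with $y=0$ gives $[Z(x,0)]\le C\sqrt A$.

By (N3), there is an absolute constant $C_1$ such that, for every $n\ge1$,
$$\Big[\frac{S_n}K-1\Big]\le\frac{C_1A}{\sqrt n},\qquad\Big[\frac{U_n-K^2}{AK}\Big]\le\frac{C_1A}{\sqrt n}. \tag{6}$$
In the same way,
$$[h(x)]+[h(y)]+[R]\le CA/\sqrt m. \tag{7}$$

**Deterministic factors.** The functions $K/A$ and $1/(AK)$ equal $e^{-s}$ with $s=a(1\mp\cos(\alpha-\beta))$. First derivatives of $s$ are at most $\sqrt{2as}$ in absolute value, and second derivatives are at most $a$. Also $\Gamma\ge A/2$, because $A\ge e$. Hence
$$[K/A]+[1/(AK)]+[\ell_+]+[\ell_-]\le C. \tag{8}$$

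**Selectors.** Almost surely $G$ is injective on the plane of the circle, so $\chi$ is smooth there. Put $L^2=\|Gx\|^2+\|G\dot x\|^2$. Every point $q$ of the circle satisfies $\|Gq\|\le L$. The $j$-th derivative of $p\mapsto p/\|p\|^2$ has norm $O(\|p\|^{-j-1})$. So all derivatives of $\chi$ of order at most two are bounded by $C(L/\|Gx\|)^3$.

The ratio $L^2/\|Gx\|^2$ is one plus a ratio of two independent chi-squared variables with seven degrees of freedom. Its third moment is finite. Thus $[\chi]\le C$.

Choose $C_0=4C_1^2$. By (6), $E_j=S^{(j)}/K-1$ satisfies $[E_j]\le\frac12$. The recursion in Step 2 reads
$$\frac{A\psi_j}K=1+E_j-E_j(x,x)\,\frac{A\psi_{j-1}}K.$$
Since $E_j$ is independent of $\psi_{j-1}$, properties (N1) and (N2) give
$$[A\psi_j/K]\le\tfrac32+\tfrac12[A\psi_{j-1}/K].$$
By (8), $[A\psi_0/K]=A^2[1/(AK)]\le CA^2$. Since $2^J\ge A^2$, it follows that $[A\psi_J/K]\le C$. Combining this with $[\chi]\le C$ and (8) yields
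$$[A^{\pm1}\lambda_\pm/K]\le C. \tag{9}$$

### D.3 The max-relative-error

By construction, $\widetilde K/K-1=R_0+\Delta$, where
$$\Delta=-\big(h(x)+h(y)\big)\Big(\frac{S'}K-1\Big)-\sum_\pm R(x,\pm x)\Big(\frac{\Lambda_\pm}K-\ell_\pm\Big).$$
By (6) and $\Gamma\ge A/2$, we have $[\Lambda_\pm/K-\ell_\pm]\le CA/\sqrt n$. Each term of $\Delta$ is a product of independent factors. So (6), (7), (N1) and (N2) give $[\Delta]\le CA^2/\sqrt{mn}$.

Since $R_0(x,\pm x)=0$, we have $\widetilde K(x,\pm x)-A^{\pm1}=A^{\pm1}\Delta(x,\pm x)$. Therefore
$$F:=\frac HK-1=R_0+\Delta',\qquad\Delta'=\Delta-\sum_\pm\Delta(x,\pm x)\frac{A^{\pm1}\lambda_\pm}K.$$
The selectors are independent of $\Delta$, so (9) gives $[\Delta']\le CA^2/\sqrt{mn}$.

Condition on $S$ and on the selectors. Then $R_0$ is fixed, and $\Delta'$ has mean zero because $S'$ and $\Lambda_\pm$ are unbiased. Hence $\mathbb EF=0$ and $\mathbb E[R_0\Delta']=0$. By Lemma 2.3,
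$$\epsilon_{x,y}(H)^2\le\frac{(A-1)^2}{2m}+\frac{CA^4}{mn}\le\frac{(A-1)^2}{2m}\Big(1+\frac{CA^2}n\Big).$$
The four pairs in the definition of $H^{\rm sym}$ have the same kernel value. So $H^{\rm sym}$ is unbiased, and the triangle inequality bounds its max-relative-error by that of $H$.

### D.4 The rates at the poles

By (7), (8) and $n\ge A^2$, we have $[F]\le CA/\sqrt m$. Write $F(\alpha,\beta)$ for $F(\gamma(\alpha),\gamma(\beta))$, and parametrize the circle so that $x=\gamma(0)$ and $y=\gamma(\theta)$. Since $F(0,0)=F(0,\pi)=0$, integrating $\partial_\beta F$ from the nearer pole gives
$$\|F(0,\theta)\|_{L^2}\le r\theta_*[F].$$

Since $F$ vanishes on the diagonal,
$$F(x,y)+F(y,x)=-\int_0^\theta\!\!\int_0^\theta\partial_\alpha\partial_\beta F\,d\alpha\,d\beta.$$
This has $L^2$ norm at most $r^2\theta^2[F]$. The same bound holds for $F(-x,-y)+F(-y,-x)$.

The function $(x,x')\mapsto F(x,-x')$ also vanishes on the diagonal and has norm $[F]$. Applying the same argument to it bounds both $F(x,y)+F(-y,-x)$ and $F(-x,-y)+F(y,x)$ by $r^2(\pi-\theta)^2[F]$ in $L^2$. Using the better of the two pairings gives $\epsilon_\theta(H^{\rm sym})\le CA(r\theta_*)^2/\sqrt m$. $\square$

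## E Proof of Theorem 3.2

Take points $x_1,\dots,x_N,y_1,\dots,y_N\in S(r)$. Let $M=(K(x_i,y_j))$ and $\widehat M=(\widehat K(x_i,y_j))$. Let $E$ be the all-ones matrix and $\Pi=I-E/N$.

A matrix of rank at most $D$ has trace at most $\sqrt D$ times its Frobenius norm in absolute value. For any scalar $c$, apply this to $\Pi\widehat M\Pi=\Pi(\widehat M-cE)\Pi$ and take expectations:
$$\big|\operatorname{tr}(\Pi\,\mathbb E\widehat M)\big|\le\sqrt D\Big(\|M-cE\|_F+\big(\mathbb E\|\widehat M-M\|_F^2\big)^{1/2}\Big). \tag{10}$$

**Proof of (3).** Take $y_i=x_i$ and $c=1$, and put $\mu_l=N^{-2}\sum_{i,j}M_{ij}^l$. Each entry of $\mathbb E\widehat M-M$ is at most $\epsilon A$ in absolute value, and $\sum_{i,j}|\Pi_{ij}|\le2N$. Dividing (10) by $N$ gives
$$A-\mu_1-2\epsilon A\le\sqrt D\big(\sqrt{\mu_2-2\mu_1+1}+\epsilon\sqrt{\mu_2}\big).$$
Let $N\to\infty$ along an equidistributed sequence. Then $\mu_l\to\mathbb Ee^{laT}$, where $T$ is a coordinate of a uniform unit vector in $\mathbb R^d$. The odd moments of $T$ vanish, and
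$$\mathbb ET^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$
Thus $1\le\mathbb Ee^{laT}\le e^{l^2a^2/(2d)}=e^{l^2\eta/4}$, and (3) follows.

**Proof of (4).** Let $N=d-1$, let $b_0,\dots,b_N$ be orthonormal, and choose $s\in\{\pm1\}$ with $t=s|t|$. Set
$$x_i=r\big(\sqrt{|t|}\,b_0+\sqrt{1-|t|}\,b_i\big),\qquad y_j=r\big(s\sqrt{|t|}\,b_0+\sqrt{1-|t|}\,b_j\big).$$
Every pair with $i\ne j$ has angle $\theta$. Also $M=e^{at}(E+\kappa I)$, where $\kappa=e^{a(1-|t|)}-1\le A-1$. Take $c=e^{at}$ in (10) and use unbiasedness:
$$\kappa(N-1)\le\sqrt D\big(\kappa\sqrt N+N\epsilon_\theta+\sqrt N A\epsilon\big).$$
Dividing by $N\sqrt D$ and rearranging gives (4). $\square$

## F Proof of Theorem 3.3

Solving (3) for $\epsilon$ and letting $d\to\infty$ gives the lower bound.

For the upper bound, take $n=\lceil A\sqrt D\rceil\ge A^2$. Let $m$ be the largest integer for which the dimension bound of Lemma 2.4 is at most $D$. Since $\sqrt D\ge rA$, there is an absolute constant $C'$ with
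$$2m\ge D-C'rA\sqrt D.$$
The right side is at least $D/2$ if the constant in the hypothesis on $D$ is large enough. Also $A^2/n\le A/\sqrt D$. Substituting these bounds into Theorem 3.1 proves the error estimates. Exactness at the poles is part of Lemma 2.4. $\square$

## G Nonnegative Estimators: Proof of Theorem 3.4

Call a random function $f(x)g(y)$ with $f,g\ge0$ an *atom*. A product of independent atoms is an atom. It suffices to construct an atom $Y$ with
$$\mathbb EY=K,\qquad\|Y\|_{L^2}\le CAK$$
on the sphere, and then average $D$ independent copies.

### G.1 Mixing and pooling

We use importance sampling in the following form, which we call *mixing*. Let $(Y_s)$ be a measurable family of atoms and $\nu$ a positive measure. Let $c(s)>0$ satisfy $0<B=\int c\,d\nu<\infty$. Draw $s$ from $c\,d\nu/B$ and output $Y=BY_s/c(s)$. Then $Y$ is an atom with
$$\mathbb EY=\int\mathbb EY_s\,d\nu.$$
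At any pair of inputs where $\|Y_s\|_{L^2}\le c(s)\Phi$ for all $s$, we have $\|Y\|_{L^2}\le B\Phi$. The function $c$ must not depend on the inputs, but $\Phi$ may.

Let $p_w(s)=(\pi w)^{-1/2}e^{-s^2/w}$ be the centered normal density of variance $w/2$. Put
$$v=\tfrac32+t,\qquad u=\tfrac54+t\in[\tfrac14,\tfrac94].$$

**Lemma G.1.** For $\tau\in\mathbb R$ and an integer $1\le N\le2e^{\tau^2/5}$, there is an atom $Y_{\tau,N}$ with
$$\mathbb EY_{\tau,N}=p_v(\tau)+(N-1)p_{3/2}(\tau),$$
$$\|Y_{\tau,N}\|_{L^2}\le C\big(N^{-1/2}e^{-\tau^2/(2u)}+e^{-2\tau^2/5}\big).$$
When $N=1$, the last term can be omitted.

*Proof.* For $\omega\sim\mathcal N(0,I_d)$, put $g=\omega^\top x/r$ and $g'=\omega^\top y/r$. For $w>0$ and $\delta\in\mathbb R$,
$$\mathbb E\big[p_w(g-\tau-\delta)\,p_w(g'-\tau+\delta)\big]=\tfrac12\,p_{1+w/2+t}(\tau)\,p_{1+w/2-t}(\delta).$$
Indeed, the left side is the density at $(\tau+\delta,\tau-\delta)$ of $(g,g')$ plus independent noise of variance $w/2$ in each coordinate. The half-sum and half-difference of that pair are independent, and the Jacobian contributes $\frac12$.

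Let $P=\sqrt2\,p_1(g-\tau-\delta)$ and $Q=\sqrt2\,p_1(g'-\tau+\delta)$. Since $p_1^2$ is a constant multiple of $p_{1/2}$,
$$\mathbb E[PQ]=p_v(\tau)p_{3/2-t}(\delta),\qquad \mathbb E[P^2Q^2]\le Ce^{-\tau^2/u-4\delta^2/9}. \tag{11}$$
The identity $\mathbb Ep_w(g-s)=p_{2+w}(s)$ gives $\mathbb EP\,\mathbb EQ=p_{3/2}(\tau)p_{3/2}(\delta)$ and
$$\mathbb EP^2\le Ce^{-2(\tau+\delta)^2/5},\qquad(\mathbb EP)^2\le Ce^{-2(\tau+\delta)^2/3}. \tag{12}$$
The same bounds hold for $Q$ with $\tau-\delta$ in place of $\tau+\delta$.

Take $N$ independent copies $(P_i,Q_i)$ and form the atom
$$V_\delta=\frac1N\Big(\sum_iP_i\Big)\Big(\sum_iQ_i\Big).$$
Its mean is $\mathbb E[PQ]+(N-1)\mathbb EP\,\mathbb EQ$. The integral of this mean over $\delta$ is the mean claimed in the lemma.

To bound the second moment, put
$$M_P=\mathbb EP^2+N(\mathbb EP)^2,\quad M_Q=\mathbb EQ^2+N(\mathbb EQ)^2,\quad M_0=\mathbb E[P^2Q^2]/N.$$
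Expand $\mathbb EV_\delta^2=N^{-2}\sum\mathbb E[P_iP_jQ_kQ_l]$ and group the terms by which indices coincide. There are fifteen patterns.

- The pattern with all four indices equal contributes $M_0$.
- Four patterns have exactly three equal indices. Each contributes at most $\sqrt{M_0M_PM_Q}$. For example, Cauchy–Schwarz gives $\mathbb E[P^2Q]\,\mathbb EQ\le\sqrt{NM_0}\sqrt{M_P}\sqrt{M_Q/N}$.
- Ten patterns have only blocks of size one or two. Each contributes at most $M_PM_Q$. This follows from $N\mathbb EP\le\sqrt{NM_P}$ and $N\mathbb EP^2\le NM_P$, their analogues for $Q$, and $N\mathbb E[PQ]\le N\sqrt{M_PM_Q}$.

Hence $\mathbb EV_\delta^2\le12(M_0+M_PM_Q)$.

Now expand $M_PM_Q$ using (12), the bound $N\le2e^{\tau^2/5}$, and the identity
$$\tfrac25(\tau\pm\delta)^2+\tfrac23(\tau\mp\delta)^2=\tau^2+\tfrac{16}{15}(\delta\mp\tau/4)^2.$$
This gives
$$M_PM_Q\le Ce^{-4\tau^2/5}\Big(e^{-4\delta^2/5}+\sum_\pm e^{-\frac{16}{15}(\delta\mp\tau/4)^2}\Big).$$
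Let $c(\delta)=\sum_{j=-1}^1e^{-\frac29(\delta-j\tau/4)^2}$, whose integral is an absolute constant. With (11), we obtain
$$\|V_\delta\|_{L^2}\le Cc(\delta)\big(N^{-1/2}e^{-\tau^2/(2u)}+e^{-2\tau^2/5}\big).$$
For $N=1$, (11) gives this bound directly without the last term. Mixing over $\delta$ with Lebesgue measure completes the proof. $\square$

### G.2 An exactly unbiased mixture

The Gaussian moment generating function gives
$$K=e^{-3a/2}\int_{\mathbb R}e^{2r\sigma}p_v(\sigma)\,d\sigma. \tag{13}$$
Set
$$\sigma_0=\tfrac{5\sqrt2}4r,\qquad\mathcal I=[\sigma_0,\sigma_0+1],\qquad\mathcal H=\{z\in\mathbb R^2:z_1>\sigma_0+1\}.$$
For $(z,\sigma)\in\mathcal H\times\mathcal I$, define
$$\tau=\sqrt{\|z\|^2-\sigma^2},\qquad N=\big\lceil\tfrac14e^{\tau^2/5-a/10}\big\rceil,\qquad T_{z,\sigma}=Y_{\sigma,1}\,Y_{\tau,N},$$
with the two factors independent. This $N$ satisfies the hypothesis of Lemma G.1.

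Because $\sigma^2+\tau^2=\|z\|^2$, we have $p_v(\sigma)p_v(\tau)=p_v(z_1)p_v(z_2)$. Also $\mathcal I$ has length one. Therefore
$$\int_{\mathcal H\times\mathcal I}e^{2rz_1}\,\mathbb ET_{z,\sigma}\,dz\,d\sigma=\int_{\sigma_0+1}^\infty e^{2rs}p_v(s)\,ds+\int_{\mathcal I}b(\sigma)p_v(\sigma)\,d\sigma, \tag{14}$$
where
$$b(\sigma)=\int_{\mathcal H}e^{2rz_1}(N-1)\,p_{3/2}(\tau)\,dz.$$
The function $b$ does not depend on the inputs.

We claim that $b(\sigma)<e^{2r\sigma}$ on $\mathcal I$. Use $N-1\le\frac14e^{\tau^2/5-a/10}$ and extend the integral to $\mathbb R^2$:
$$b(\sigma)\le\frac{e^{-a/10}}4\sqrt{\frac2{3\pi}}\int_{\mathbb R^2}e^{2rz_1-\frac7{15}(\|z\|^2-\sigma^2)}dz\le0.78\,e^{2r\sigma}\exp\Big(\tfrac7{15}\big(\tfrac{15}7r-\sigma\big)^2-\tfrac a{10}\Big).$$
We have $0.375<\frac{15}7-\frac{5\sqrt2}4<0.376$ and $r\ge1$. So $\frac{15}7r-\sigma$ lies in $[-0.625,\,0.376r]$. If it is nonnegative, the last exponent is negative. Otherwise that exponent is at most $\frac7{15}(0.625)^2-0.1<0.09$. Since $0.78e^{0.09}<1$, the claim follows.

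We may therefore mix the following two families, both of which have positive weights.

1. The atoms $e^{-3a/2}Y_{\sigma,1}$ for $\sigma\le\sigma_0+1$, with measure $\big(e^{2r\sigma}-b(\sigma)\mathbf 1_{\mathcal I}(\sigma)\big)d\sigma$.
2. The atoms $e^{-3a/2}T_{z,\sigma}$ for $(z,\sigma)\in\mathcal H\times\mathcal I$, with measure $e^{2rz_1}dz\,d\sigma$.

By (13) and (14), their means integrate exactly to $K$.

### G.3 The second moment

We use the two relations
$$e^{-3a/2}/K=e^{-a/4-au},\qquad au+\frac{s^2}{2u}\ge\sqrt2\,r|s|.$$
With Lemma G.1, they show that each atom in the mixture has $L^2$ norm at most $CKc$, where
$$c(\sigma)=e^{-a/4-\sqrt2r|\sigma|},\qquad c(z,\sigma)=e^{-a/4}\Big(N^{-1/2}e^{-\sqrt2r\|z\|}+e^{-\sqrt2r\sigma-2\tau^2/5}\Big)$$
for the first and second family, respectively. These functions do not depend on the inputs. It remains to show that their total integral $B$ is at most $Ce^a$.

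The first family contributes at most
$$e^{-a/4}\int_{-\infty}^{\sigma_0+1}e^{(2-\sqrt2)r\sigma}d\sigma\le Ce^{0.79a+r},$$
since $(2-\sqrt2)r\sigma_0=\frac52(\sqrt2-1)a<1.04a$.

For the first term of $c(z,\sigma)$, use $N^{-1/2}\le2e^{a/20+\sigma^2/10-\|z\|^2/10}$ and $\|z\|\ge z_1$. For each $\sigma\in\mathcal I$, its integral against $e^{2rz_1}dz$ is at most
$$2e^{-a/5+\sigma^2/10}\int_{\mathbb R^2}e^{(2-\sqrt2)rz_1-\|z\|^2/10}dz=20\pi\,e^{-a/5+\sigma^2/10+\frac52(2-\sqrt2)^2a}\le Ce^{0.98a+r}.$$
Here we used $\sigma_0^2/10=0.3125a$ and $\frac52(2-\sqrt2)^2<0.858$.

For the second term, the corresponding integral is at most
$$e^{-a/4-\sqrt2r\sigma+2\sigma^2/5}\int_{\mathbb R^2}e^{2rz_1-2\|z\|^2/5}dz=\frac{5\pi}2\,e^{a+\frac25(\sigma-\sigma_0)^2}\le Ce^a.$$

Since $e^{0.98a+r}\le Ce^a$ and $\mathcal I$ has length one, we conclude that $B\le CA$. Mixing gives an atom $Y$ with $\mathbb EY=K$ and $\|Y\|_{L^2}\le CAK$. Averaging $D$ independent copies proves Theorem 3.4. $\square$
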